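# The Quantum Query Complexity of Countably-Parametric Holomorphic Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations of a holomorphic map $f:[-1,1]^{\mathbb N}\to\mathbb R$ a quantum computer needs to build a uniformly accurate surrogate. For $(\boldsymbol b,\epsilon)$-holomorphic maps with $\|\boldsymbol b\|_{\ell^p}\le1$ and $0<p<1$, the best classical algorithm with $m$ queries has worst-case uniform error of order $m^{-1/p+1}$. This is the rate of truncated generalized polynomial chaos (gPC) expansions. We prove that the optimal error with $m$ quantum queries is
$$m^{-1/p+1/2}\exp\Big(-\big(\tfrac1p-1+o(1)\big)\sqrt{2\log m\,\log\log m}\Big).$$
The resulting speedup is polynomial, and its degree is unbounded as $p\to1$. If $\boldsymbol b$ is only summable, the quantum error is still $O(m^{-1/2}\log^{3/2}m)$ and the speedup can be exponential. In the mean-square norm there is no polynomial speedup. The upper bounds rest on a dimension-free method for recovering a function uniformly from randomly chosen gPC coefficients of its gradient. The lower bounds rest on an uncertainty principle for low-rank tensors and hold for oracles of any precision.

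## 1 Introduction

A basic task in uncertainty quantification is to replace an expensive parametric model by a surrogate built from few model evaluations. Many parametric partial differential equations (PDEs) lead to $(\boldsymbol b,\epsilon)$-holomorphic maps with $\boldsymbol b\in\ell^p$. The $n$-term gPC expansions of such maps converge at rate $1/p-1/2$ in $L^2$ and at rate $1/p-1$ in $L^\infty$ [2, 3].

Aftab, Schwab, Yang and Zech [1] encoded these expansions in parameterized quantum circuits and so carried both rates over to the quantum setting. They name as a central challenge the question of when quantum methods do better than classical ones. Their circuits match the classical rates, and they take as input gPC coefficients that must first be obtained from the model.

We answer this question for the number of model evaluations.

### 1.1 Contributions

Let $L(m)=\exp\sqrt{\log m\log\log m}$. Theorem 3.9 gives the following minimal errors with $m$ queries, in the worst case over $\|\boldsymbol b\|_p\le1$.

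| Norm | Classical, randomized | Quantum |
|---|---|---|
| $L^\infty$ | $\Theta(m^{-1/p+1})$ | $m^{-1/p+1/2}\,L(m)^{-\sqrt2(1/p-1)+o(1)}$ |
| $L^2$ | $\Omega(m^{-1/p+1/2})$ | $m^{-1/p+1/2}\,L(m)^{-\Theta(1)}$ |

Quantum queries therefore close the half-order gap between the two gPC rates. Asymptotically, the *uniform* error of the quantum algorithm is smaller than the *mean-square* error of every classical algorithm, even one that adaptively evaluates arbitrary linear functionals.

The algorithm is nonadaptive, and its only quantum step is Jordan's gradient estimation. Using the gradients to compute a truncated gPC expansion improves the classical error bound only by a power of $L(m)$. The extra half order comes from a nonlinear randomized estimator of the remainder (Theorem 3.1).

All results count queries, and we claim no advantage in gate count. The upper bounds also hold for classical randomized algorithms that can evaluate gradients, for instance with an adjoint solver. To our knowledge they are new in that setting as well.

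### 1.2 Example: A Black-Box Diffusion Solver

Let $u(\boldsymbol y)\in H_0^1(\mathrm D)$ solve $-\nabla\cdot(a\nabla u)=h$, where $a=a_0+\sum_jy_j\psi_j$, $\|\psi_j\|_{L^\infty}\le b_j$ and $\|\boldsymbol b\|_1<\inf a_0$. Let $F(\boldsymbol y)$ be a bounded linear functional of $u(\boldsymbol y)$. Uniform approximation of $F$ is the model problem of [1, Sec. 1.2]. By the complex Lax–Milgram lemma, $F$ is $(\boldsymbol b,\epsilon)$-holomorphic when $\|\boldsymbol b\|_1+\epsilon<\inf a_0$.

Suppose that $\boldsymbol b$ is known and the $\psi_j$ are hidden inside a solver. The numbers of solver calls for uniform accuracy $\delta$ compare as follows (Remark 3.8 and Corollary 3.10).

| $b_j$ proportional to | Classical calls necessary | Quantum calls sufficient |
|---|---|---|
| $j^{-s}$, $s>1$ | $\Omega(\delta^{-1/(s-1)})$ | $\delta^{-1/(s-1/2)-o(1)}$ |
| $1/(j\log^2(j+1))$ | $\exp(\Omega(\delta^{-1/2}))$ | $O(\delta^{-2}\log^3(1/\delta))$ |

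### 1.3 Related Works

#### 1.3.1 Approximation Literature

Sparse interpolation attains the uniform rate $1/p-1$ [3, 4]. Adcock, Dexter and Moraga [5] showed that deterministic adaptive linear sampling cannot beat the rate $1/p-1/2$ in $L^2$, and that random point samples nearly attain it. Gradient data are used in compressed gPC [6], where they give the usual error bounds in a stronger Sobolev norm. They are also used in active subspace methods [7], from which we take the idea of diagonalizing an empirical gradient covariance.

For some Sobolev classes, randomized linear measurements already improve uniform rates [8, 9]. Proposition 3.7, proved by the Gaussian method of [9], shows that this does not happen here. Our estimator combines medians of means with chaining, as in robust mean estimation [10, 11].

#### 1.3.2 Quantum Computing Literature

We use the query model of Heinrich [12], who found speedups based on quantum search for certain Sobolev embeddings in fixed dimension [13]. Gradient estimation with one query is due to Jordan [14]. It needs an oracle that returns digits of $f$, and it costs more with weaker oracles [15].

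Chen, Childs and Hung [16] related quantum interpolation of polynomials to secant varieties, and proved optimality of their algorithm over finite fields. Quantum lower bounds for real matrix problems were obtained recently in [17, 18]. Like [16, 17], we use that few queries produce only low-rank Fourier frequencies. To obtain a bound for approximate recovery over $\mathbb R$, we combine this with a band-limited prior and a count of sign patterns.

### 1.4 Organization

Section 2 introduces the function class, the expansions and the query models. Section 3 proves the upper and lower bounds. Section 4 discusses extensions.

## 2 Preliminaries

### 2.1 Notation and Terminology

Let $\mathcal U=[-1,1]^{\mathbb N}$, with the product Chebyshev probability measure $\varrho$. The norm of $L^\infty$ is the supremum norm. For a multi-index $\nu$ we write $|\nu|=\sum_j\nu_j$, and $\mathbf e_j$ is the $j$th unit multi-index. The set $\mathcal F_N$ consists of the multi-indices supported in $\{1,\dots,N\}$.

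Throughout, $0<p\le1$ and
$$\sigma=1/p-1.$$
The sequence $\boldsymbol b\ge0$ is known to the algorithm, so we may take it to be nonincreasing. For $p<1$ we assume $\|\boldsymbol b\|_p\le1$, which can be arranged by rescaling $\epsilon$. Constants $C$ then depend only on $p$ and $\epsilon$. For $p=1$ they may also depend on $\boldsymbol b$. In the upper bounds, $m$ is larger than such a constant.

A nonincreasing sequence $x\ge0$ satisfies Stechkin's bounds
$$x_j\le\|x\|_p\,j^{-1/p},\qquad\sum_{j>J}x_j\le\|x\|_p\,J^{-\sigma}.\tag{2.1}$$

### 2.2 Holomorphic maps and their gPC expansions

#### 2.2.1 Holomorphy

The union of the $(\boldsymbol b,\epsilon)$-admissible Bernstein polyellipses is
$$\mathcal E(\boldsymbol b,\epsilon)=\Big\{z\in\mathbb C^{\mathbb N}:\sum_jb_j\Big(\frac{|z_j-1|+|z_j+1|}2-1\Big)\le\epsilon\Big\}.$$
Let $\mathcal H(\boldsymbol b,\epsilon)$ be the set of maps $f:\mathcal U\to\mathbb R$ that are continuous in the product topology and have a holomorphic extension to $\mathcal E(\boldsymbol b,\epsilon)$ bounded by $1$. By the triangle inequality,
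$$\Big\{\sum_jb_j\operatorname{dist}(z_j,[-1,1])\le\epsilon\Big\}\subseteq\mathcal E(\boldsymbol b,\epsilon)\subseteq\Big\{\sum_jb_j|z_j|\le\|\boldsymbol b\|_1+\epsilon\Big\}.\tag{2.2}$$
Cauchy's estimate with radii $\epsilon\nu_j/(|\nu|b_j)$ gives $|\partial^\nu f|\le|\nu|!\,(e\boldsymbol b/\epsilon)^\nu$ on $\mathcal U$.

#### 2.2.2 Reduction to a finite cube

Put $A=2^{8/p}$. Divide each of the first $J$ coordinate intervals into $K$ equal parts. This splits $\mathcal U$ into $K^J$ boxes, each an affine image of $[0,1]^{\mathbb N}$. Set
$$\alpha_j=\frac{2eAb_j}{K\epsilon}\quad(j\le J),\qquad\alpha_j=\frac{2eAb_j}{\epsilon}\quad(j>J).$$
Choose the constants $J$ and $K$ so that $\|\alpha\|_1\le1/8$. For $p<1$ this can be done uniformly in $\boldsymbol b$, by (2.1). Reorder the coordinates so that $\alpha$ is nonincreasing. We have $\|\alpha\|_p\le R$ for a constant $R\ge1$.

On each box, freeze the rescaled coordinates with $j>d$ at $0$. This changes $f$ by at most $\sum_{j>d}\alpha_j$. For $p<1$, let $d$ be the least power of two with $d^\sigma\ge m^{\sigma+1}$, so that the change is at most $Rm^{-\sigma-1}$. For $p=1$, choose $d$ so that it is at most $1/m$.

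It remains to approximate $K^J$ functions $g:[0,1]^d\to\mathbb R$, each satisfying
$$\|\partial^\nu g\|_\infty\le\nu!\,A^{-|\nu|}a_\nu,\qquad a_\nu:=\frac{|\nu|!}{\nu!}\alpha^\nu.\tag{2.3}$$
From now on $\alpha\in\mathbb R^d$, and multi-indices lie in $\mathcal F_d$. Note that
$$\sum_{|\nu|=k}a_\nu=\|\alpha\|_1^k\le8^{-k},\qquad a_{\lambda+\mathbf e_i}\le2^{|\lambda|}a_\lambda\alpha_i.\tag{2.4}$$

#### 2.2.3 Newton-gPC expansions

Let $x_0,x_1,\ldots$ be the dyadic sequence $0,1,\frac12,\frac14,\frac34,\frac18,\ldots$, and put $P_l(t)=\prod_{i<l}(t-x_i)$. On $[0,1]$ we have $|P_l^{(i)}|\le l!/(l-i)!$ for $0\le i\le l$. Let $P_\mu(y)=\prod_jP_{\mu_j}(y_j)$. Let $\Delta_\mu$ be the tensor product of the divided differences on the nodes $x_0,\dots,x_{\mu_j}$. We use three facts.

**(N1)** $|\Delta_\mu h|\le\|\partial^\mu h\|_\infty/\mu!$, by the Hermite–Genocchi formula.

**(N2)** $\Delta_\mu h$ is a linear combination of at most $2^{|\mu|}$ values of $h$, with coefficients of absolute sum at most $(4e)^{|\mu|}$. Indeed, $x_0,\dots,x_l$ are $1/(2l)$-separated, and $\sum_i(2l)^l/(i!\,(l-i)!)\le(4e)^l$.

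**(N3)** $h=\sum_\mu(\Delta_\mu h)P_\mu$, with absolute convergence, if $h$ is $g$, a first derivative of $g$, or a polynomial. To see this, expand in one variable at a time. The remainders are at most $\|\partial_j^lh\|_\infty/l!$, which tends to zero. Absolute convergence follows from (N1), (2.3) and (2.4).

#### 2.2.4 Summability

The next lemma is a quantitative form of the summability argument in [2].

**Lemma 2.1.** *Let $p<1$ and $p/(1+p)\le q\le p$. If $z\ge1$ and $\sum_{j\le N}\alpha_j^q\le z$, then*
$$\sum_{\nu\in\mathcal F_N}a_\nu^q\le\exp\big(Cz^{1/(1-q)}\big).$$

*Proof.* Discard the coordinates with $\alpha_j=0$. For $j\le N$ put $\beta_j=2\alpha_j+\alpha_j^q/(4z)$ and $t_j=\alpha_j/\beta_j$. Then $\sum_j\beta_j\le1/2$ and $t_j\le\min\{1/2,4z\alpha_j^{1-q}\}$. Let $s=q/(1-q)$, which lies in $[p,1/\sigma]$. Hölder's inequality gives
$$\sum_\nu a_\nu^q\le\Big(\sum_\nu\frac{|\nu|!}{\nu!}\beta^\nu\Big)^q\Big(\sum_\nu t^{s\nu}\Big)^{1-q}\le2\prod_j(1-t_j^s)^{-1}\le2\exp\Big(\frac{\sum_jt_j^s}{1-2^{-s}}\Big).$$
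Finally, $\sum_jt_j^s\le(4z)^sz=4^sz^{1/(1-q)}$. ∎

### 2.3 Query algorithms

#### 2.3.1 Models

A *quantum algorithm* [12] fixes finitely many points $\boldsymbol y_i\in\mathcal U$, an integer $H$, and Borel maps $\kappa_i:\mathbb R\to\mathbb Z_H$. A query is the unitary
$$O_f\,|i\rangle|a\rangle|v\rangle=|i\rangle\,|a+\kappa_i(f(\boldsymbol y_i))\rangle\,|v\rangle,$$
where the last register is a finite-dimensional workspace. The algorithm alternates $m$ queries with unitaries that do not depend on $f$. It then measures and returns a function $\hat f$ determined by the outcome. The sizes of the registers are unrestricted. Finite random choices and intermediate measurements are included, by deferring measurement.

A *classical algorithm* evaluates $m$ linear functionals of $f$ exactly and returns a function $\hat f$. It may be adaptive and randomized, and all its maps are assumed measurable.

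For $X\in\{L^\infty,L^2_\varrho\}$, let $\operatorname{err}_m^{\rm q}(\boldsymbol b;X)$ be the infimum of all $\delta$ for which some $m$-query quantum algorithm satisfies
$$\mathbb P\big(\|f-\hat f\|_X\le\delta\big)\ge3/4\qquad\text{for every }f\in\mathcal H(\boldsymbol b,\epsilon).$$
Define $\operatorname{err}_m^{\rm c}(\boldsymbol b;X)$ in the same way for classical algorithms. Writing $p$ in place of $\boldsymbol b$ denotes the supremum over $\|\boldsymbol b\|_p\le1$.

#### 2.3.2 Gradient estimation

**Lemma 2.2** (Jordan [14]). *Let $g$ satisfy (2.3), let $y\in[0,1]^d$, and let $0<\eta\le1/4$. One quantum query yields $\nabla g(y)$ to within $\eta$ in $\ell^1$, with probability at least $1-\eta$. The query needs $O(\log(d/\eta))$ binary digits of $g$.*

*Proof.* By (2.3), $\sum_j|\partial_jg|\le1/8$ and $\sum_{i,j}|\partial_i\partial_jg|\le1$. Let $M,H\ge2$ be powers of two. Put $s_j=1$ if $y_j\le1/2$, and $s_j=-1$ otherwise. For $x\in\{0,\dots,M-1\}^d$, the point $y(x)=y+(s_jx_j)_j/(MH)$ lies in the cube.

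Query these points in uniform superposition, with $\kappa(t)=\lfloor MH^2t\rfloor\bmod H$ and with the answer register in a Fourier state. Then $|x\rangle$ acquires the phase $\exp(2\pi\mathrm i\lfloor MH^2g(y(x))\rfloor/H)$. By Taylor's theorem,
$$\Big|\frac{\lfloor MH^2g(y(x))\rfloor}H-MHg(y)-\sum_js_jx_j\partial_jg(y)\Big|\le\frac M{2H}+\frac1H\le\frac MH.$$
Up to a global phase, the state is therefore within $2\pi M/H$ of
$$\bigotimes_jM^{-1/2}\sum_{x_j}e^{2\pi\mathrm i\,x_js_j\partial_jg(y)}|x_j\rangle.$$
Measuring the $j$th factor in the Fourier basis gives $s_j\partial_jg(y)$ modulo $1$ to within $\eta/d$, except with probability $O(d/(\eta M))$. There is no ambiguity, since $|\partial_jg|\le1/8$. Take $M$ of order $d^2/\eta^2$ and $H$ of order $M/\eta$. ∎

### 2.4 Two auxiliary results

**Proposition 2.3** (matrix Bernstein inequality [19, Thm. 7.7.1]). *Let $Q_t\preceq I$ be finitely many independent, centered, symmetric random matrices. Let $V\succeq\sum_t\mathbb EQ_t^2$ and $v=\|V\|$. For $u\ge\sqrt v+1/3$,*
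$$\mathbb P\Big(\lambda_{\max}\Big(\sum_tQ_t\Big)\ge u\Big)\le4\,\frac{\operatorname{tr}V}v\exp\Big(-\frac{u^2/2}{v+u/3}\Big).$$

**Proposition 2.4** (Warren [20]). *Let $n'\ge M$. Any $n'$ real polynomials of degree at most $k$ in $M$ variables realize at most $(4ekn'/M)^M$ sign patterns in $\{-1,1\}^{n'}$.*

## 3 Quantum Query Rates for gPC Surrogates

### 3.1 Uniform recovery from random gradient coefficients

Suppose that we sample terms of the expansion of $\nabla r$. Averaging them estimates $r$ at any one point with error of order $m^{-1/2}$. A union bound over the cube would lose a factor $\sqrt d$. The following theorem avoids all dependence on $d$.

**Theorem 3.1.** *Let $r\in C^1([0,1]^d)$ with $r(0)=0$. Suppose that*
$$\nabla r(y)=\sum_\mu\pi_\mu P_\mu(y)\,G_\mu,\qquad|G_{\mu,i}|\le w_i,\qquad\|w\|_1\le W,$$
*where $\pi$ is a probability distribution and $G_\mu\in\mathbb R^d$. Let $\mu^1,\dots,\mu^{2m}$ be independent samples from $\pi$. Let $\tilde G_1,\dots,\tilde G_{2m}$ be random vectors with $|\tilde G_{t,i}|\le w_i$, such that $(\mu^t,\tilde G_t)_{t\le m}$ is independent of $(\mu^t)_{t>m}$.*

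*From $w$, $W$ and the pairs $(\mu^t,\tilde G_t)$ one can construct a function $\hat r$ with the following property. Outside an event of probability $2/m$, the condition*
$$\max_t\|\tilde G_t-G_{\mu^t}\|_1\le W/m\tag{3.1}$$
*implies*
$$\|r-\hat r\|_\infty\le CWm^{-1/2}\log^{3/2}m.$$
*The constant $C$ and the threshold for $m$ are absolute.*

*Proof.* Scale so that $W=1$, and discard the coordinates with $w_i=0$. Put $D=\operatorname{diag}(\sqrt{w_i})$ and $X_t=D^{-1}G_{\mu^t}$. Then $\|X_t\|_2\le1$, and $\|Dv\|_2\le1$ for $v\in[-1,1]^d$. Define the seminorms
$$\|v\|_*^2=\sum_\mu\pi_\mu\langle G_\mu,v\rangle^2,\qquad\|v\|_\sim^2=\frac1m\sum_{t\le m}\langle\tilde G_t,v\rangle^2.$$

*Step 1: comparing the seminorms.* We use a regularized covariance bound of the kind common in kernel methods [21]. Put
$$\Sigma=\mathbb EX_1X_1^\top,\qquad\hat\Sigma=\frac1m\sum_{t\le m}X_tX_t^\top,\qquad\zeta=\frac{20\log m}m.$$
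Let $Y_t=(\Sigma+\zeta I)^{-1/2}X_t$ and $B=\mathbb EY_1Y_1^\top$. Then $B\preceq I$, $\|Y_t\|_2^2\le1/\zeta$ and $\operatorname{tr}B\le1/\zeta$. The centered matrices $Q_t=B-Y_tY_t^\top$ satisfy $Q_t\preceq I$ and $\mathbb EQ_t^2\preceq B/\zeta$.

Let $B'$ be $B$ with one largest eigenvalue raised to $1$. Apply Proposition 2.3 with $V=mB'/\zeta$ and $u=m/2$. Except with probability $4(1+1/\zeta)e^{-m\zeta/10}\le1/m$, we obtain $\Sigma\preceq\hat\Sigma+(\Sigma+\zeta I)/2$, that is, $\Sigma\preceq2\hat\Sigma+\zeta I$. Together with (3.1), this gives
$$\|v\|_*^2\le4\|v\|_\sim^2+2\zeta\qquad\text{for all }v\in[-1,1]^d.\tag{3.2}$$

*Step 2: nets.* The matrix $\frac1m\sum_{t\le m}D^{-1}\tilde G_t\tilde G_t^\top D^{-1}$ has trace at most $1$, so its $i$th largest eigenvalue is at most $1/i$. Let $v_1,v_2,\ldots$ be the corresponding orthonormal eigenvectors. Let $k_*$ be the largest power of two not exceeding $m/\log^2m$.

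For $k=1,2,4,\dots,k_*$ and $y\in[0,1]^d$, put $n_i=\lfloor k\langle v_i,Dy\rangle\rfloor$ for $i\le\min(k,d)$. Let $\Pi_ky$ be the lexicographically smallest point of the polytope
$$\{y'\in[0,1]^d:\ n_i\le k\langle v_i,Dy'\rangle\le n_i+1\text{ for }i\le\min(k,d)\}.$$
Also set $\Pi_{1/2}y=0$. The map $\Pi_k$ takes at most $(2k+1)^k\le m^k$ values.

The first $k$ eigendirections contribute at most $k^{-2}$ to $\|y-\Pi_ky\|_\sim^2$, and the others contribute at most $1/k$. So $\|y-\Pi_ky\|_\sim^2\le2/k$, which also holds for $k=1/2$. Since $2\zeta\le1/k$ for large $m$, (3.2) yields
$$\|y-\Pi_ky\|_*\le3k^{-1/2},\qquad\|\Pi_ky-\Pi_{k/2}y\|_*\le8k^{-1/2}.\tag{3.3}$$

*Step 3: increments.* For $y,y'$ in the cube and $t>m$, put
$$\xi_t(y,y')=\langle G_{\mu^t},y-y'\rangle\int_0^1P_{\mu^t}\big(y'+s(y-y')\big)\,ds.$$
This variable has mean $r(y)-r(y')$. Since $|P_\mu|\le1$, its second moment is at most $\|y-y'\|_*^2$. In particular,
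$$|r(y)-r(y')|\le\|y-y'\|_*.\tag{3.4}$$

At level $k$, form $B_k=\lceil32k\log m\rceil\le m$ disjoint groups of indices $t>m$, each of size $\lfloor m/B_k\rfloor$. By Chebyshev's inequality, a group mean of the $\xi_t$ lies within
$$2\|y-y'\|_*\sqrt{2B_k/m}$$
of $r(y)-r(y')$ with probability at least $3/4$. By Hoeffding's inequality, the median of the group means does so except with probability $e^{-B_k/8}\le m^{-4k}$.

Condition on $(\mu^t,\tilde G_t)_{t\le m}$. This fixes the at most $m^{2k}$ pairs $(\Pi_ky,\Pi_{k/2}y)$ at level $k$. The median bound then holds for all these pairs and all levels, except with probability $\sum_km^{-2k}\le1/m$.

*Step 4: the estimator.* Let $M_k(y)$ be the level-$k$ median for the pair $(\Pi_ky,\Pi_{k/2}y)$, computed with $\tilde G_t$ in place of $G_{\mu^t}$. Under (3.1), this substitution moves the median by at most $1/m$. Define $\hat r=\sum_kM_k$. By (3.3), for every $y$,
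$$\big|M_k(y)-r(\Pi_ky)+r(\Pi_{k/2}y)\big|\le16\sqrt{\frac{2B_k}{km}}+\frac1m\le C\sqrt{\frac{\log m}m}.$$
There are $O(\log m)$ levels, and the increments telescope to $r(\Pi_{k_*}y)$. By (3.3) and (3.4), this value is within $Cm^{-1/2}\log m$ of $r(y)$. ∎

### 3.2 Truncation of the gPC expansion

We now subtract a polynomial from $g$ so that Theorem 3.1 applies to the remainder with small $W$.

For $\nu\ne0$, let $j=j(\nu)$ be the largest index in the support of $\nu$, and let $\nu^-=\nu-\mathbf e_j$. Define
$$t_\nu=\Delta_{\nu^-}\partial_jg,\qquad\Phi_\nu(y)=\prod_{i<j}P_{\nu_i}(y_i)\int_0^{y_j}P_{\nu_j-1}(s)\,ds.$$
Insert (N3) into the identity
$$g(y)-g(0)=\sum_j\int_0^{y_j}\partial_jg(y_1,\dots,y_{j-1},s,0,\dots,0)\,ds.$$
Since $P_l(0)=0$ for $l\ge1$, we get $g=g(0)+\sum_{\nu\ne0}t_\nu\Phi_\nu$. For a finite set $S$ of multi-indices, put
$$g_S=g(0)+\sum_{\nu^-\in S}t_\nu\Phi_\nu,\qquad r=g-g_S.$$
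The single vector $\Delta_\mu\nabla g$ contains every $t_\nu$ with $\nu^-=\mu$. Hence $g_S$ is determined by $g(0)$ and at most $\sum_{\mu\in S}2^{|\mu|}$ gradients.

By (N1) and (2.3), $|t_\nu|\le(2/A)^{|\nu|}a_\nu$. The number $\Delta_\mu\partial_i\Phi_\nu$ vanishes unless $\nu\ge\mu+\mathbf e_i$, and in that case
$$|\Delta_\mu\partial_i\Phi_\nu|\le\frac{\nu!}{\mu!\,(\nu-\mu-\mathbf e_i)!}\le4^{|\nu|}.\tag{3.5}$$
The series may be differentiated termwise, by (2.4). Therefore
$$|\Delta_\mu\partial_ir|\le\sum_{\lambda\ge\mu,\ (\lambda+\mathbf e_i)^-\notin S}(8/A)^{|\lambda|}\,a_{\lambda+\mathbf e_i}.\tag{3.6}$$

**Proposition 3.2.** *Let $p<1$. There are a set $S$, a probability distribution $\pi$ and a vector $w$, none depending on $g$, such that*

1. *$\sum_{\mu\in S}2^{|\mu|}\le m$ and $\sum_\mu2^{|\mu|}\pi_\mu\le2$;*
2. *$|\Delta_\mu\partial_ir|\le\pi_\mu w_i$ for all $\mu$ and $i$;*
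3. *$\|w\|_1\le W:=m^{-\sigma}L(m)^{-\sqrt2\sigma}e^{C\sqrt{\log m}}$;*
4. *$\|\Delta_\mu\nabla r\|_1\le(m\pi_\mu)^{1/p}$ for all $\mu$.*

*Proof.* We use a different summability exponent for each dyadic range of $j(\nu)$, as in Rankin's method for counting smooth integers. Put $\ell=\log m$. Let $N$ run through the $T=O(\ell)$ levels $2,4,\dots,d$, and define
$$h_N=\min\Big\{1,\frac{\sigma\log\ell}{2\log N}\Big\},\qquad\frac1{q_N}=\frac1p+h_N.$$
Then
$$N^{h_N/\sigma}\le\sqrt\ell,\qquad m^{-h_N}N^{-\sigma}\le L(m)^{-\sqrt2\sigma}.\tag{3.7}$$
For $h_N=1$ the second inequality holds because $m$ is large. Otherwise it follows from $\frac{\ell\log\ell}{2\log N}+\log N\ge\sqrt{2\ell\log\ell}$.

Write $q=q_N$. Hölder's inequality gives $\sum_{j\le N}\alpha_j^q\le z:=RN^{qh_N}$. Since $q/(1-q)\le1/\sigma$, (3.7) gives $z^{1/(1-q)}\le C\sqrt\ell$. By Lemma 2.1, at every level,
$$\sum_{\lambda\in\mathcal F_N}a_\lambda^{q_N}\le Z:=e^{C\sqrt\ell}.$$
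Define
$$S=\bigcup_N\Big\{\mu\in\mathcal F_N:\ a_\mu^{q_N}>2^{|\mu|}\frac{TZ}m\Big\},\qquad u_\lambda=\sum_{N:\ \lambda\in\mathcal F_N}a_\lambda^{q_N}.$$
Then $\sum_{\mu\in S}2^{|\mu|}\le m$ and $\sum_\lambda u_\lambda\le TZ$.

Consider $\nu=\lambda+\mathbf e_i$ with $\nu^-\notin S$. Let $N$ be the least level with $N\ge j(\nu)$, and let $q=q_N$. By (2.1), $\alpha_{j(\nu)}\le CN^{-1/p}$. Since $|\nu^-|=|\lambda|$, (2.4) and the definition of $S$ give
$$a_\nu\le2^{|\lambda|}a_{\nu^-}\alpha_{j(\nu)}\le C\,2^{(1+1/q)|\lambda|}(TZ/m)^{1/q}N^{-1/p}.$$
Raise this to the power $1-q$. Using $1/q-1=\sigma+h_N$, the bound $(1-q)/p\ge\sigma$, and (3.7), we find
$$a_\nu^{1-q}\le2^{(\sigma+2)|\lambda|}\theta,\qquad\theta:=C(TZ)^{\sigma+1}m^{-\sigma}L(m)^{-\sqrt2\sigma}.$$
Both $\lambda$ and $\mathbf e_i$ lie in $\mathcal F_N$. So (2.4) also gives $a_\nu^q\le2^{|\lambda|}u_\lambda u_{\mathbf e_i}$. Multiply the two bounds and insert the result into (3.6). As $A\ge2^{\sigma+8}$,
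$$|\Delta_\mu\partial_ir|\le\theta\,u_{\mathbf e_i}\sum_{\lambda\ge\mu}4^{-|\lambda|}u_\lambda.$$

Set $\pi_\mu=(TZ)^{-1}\sum_{\lambda\ge\mu}4^{-|\lambda|}u_\lambda$ and $w_i=TZ\theta u_{\mathbf e_i}$. Since $\sum_{\mu\le\lambda}2^{|\mu|}\le4^{|\lambda|}$, we have $\sum_\mu2^{|\mu|}\pi_\mu\le1$. Increase $\pi_0$ until $\pi$ has total mass $1$. This proves (1) and (2). Statement (3) follows from $\|w\|_1\le(TZ)^2\theta$.

For (4), note that $a_\lambda^p\le a_\lambda^{q_d}\le u_\lambda$ and $(16/A)^p\le1/4$. Summing (3.6) over $i$ gives
$$\|\Delta_\mu\nabla r\|_1\le\sum_{\lambda\ge\mu}(16/A)^{|\lambda|}a_\lambda\le\Big(\sum_{\lambda\ge\mu}4^{-|\lambda|}u_\lambda\Big)^{1/p}\le(TZ\pi_\mu)^{1/p},$$
and $TZ\le m$ for large $m$. ∎

### 3.3 Quantum upper bounds

**Theorem 3.3.** *(a) Let $p<1$ and $\|\boldsymbol b\|_p\le1$. Then*
$$\operatorname{err}_m^{\rm q}(\boldsymbol b;L^\infty)\le m^{-\sigma-1/2}L(m)^{-\sqrt2\sigma}e^{C\sqrt{\log m}}.$$
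*Each query needs only $O(\log m)$ binary digits of $f$.*

*(b) For every $\boldsymbol b\in\ell^1$, $\ \operatorname{err}_m^{\rm q}(\boldsymbol b;L^\infty)\le Cm^{-1/2}\log^{3/2}m$.*

*Proof.* By Section 2.2.2, it suffices to approximate one function $g$ with $O(m)$ queries and failure probability at most $\gamma=1/(4K^J)$. Dividing $m$ by a constant then gives the claims.

In case (a), take $S,\pi,w,W$ from Proposition 3.2. In case (b), take $S=\emptyset$, $\pi_\mu=(1-\|\alpha\|_1)a_\mu$, $w=2\alpha$ and $W=1$. Statements (1) and (2) of the proposition still hold in case (b), by (2.4) and the bound $|\Delta_\mu\partial_ig|\le a_\mu\alpha_i$, which follows from (N1) and (2.3). In both cases, (N3) shows that $r$ satisfies the hypothesis of Theorem 3.1 with $G_\mu=\Delta_\mu\nabla r/\pi_\mu$.

The algorithm has a precision parameter $\eta$ and proceeds as follows.

1. Draw $\mu^1,\dots,\mu^{2m}$ from $\pi$. Abort if $\sum_t2^{|\mu^t|}>8m/\gamma$.
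2. Query $g(0)$ to accuracy $\eta$. For each $\mu\in S$ and each drawn index, estimate $\Delta_\mu\nabla g$ by independent uses of Lemma 2.2 at its nodes.
3. Form the resulting approximation $\tilde g_S$ of $g_S$.
4. Subtract $\Delta_{\mu^t}\nabla\tilde g_S$ from the estimate of $\Delta_{\mu^t}\nabla g$ and divide by $\pi_{\mu^t}$. Clip the $i$th coordinate to $[-w_i,w_i]$, and call the result $\tilde G_t$.
5. Return $\tilde g_S+\hat r$, with $\hat r$ from Theorem 3.1.

This uses at most $1+m+8m/\gamma$ queries. By Markov's inequality it aborts with probability at most $\gamma/2$. We analyze the process without the abort rule, for which the independence hypothesis of Theorem 3.1 holds, and count an abort as a failure.

Apart from an abort and an event of probability $O(m\eta)$, every gradient is accurate to $\eta$. By (3.5), $\|\Delta_\mu\nabla\Phi_\nu\|_1\le8^{|\nu|}$. Also $\sum_{\mu\in S}(32e)^{|\mu|}\le m^7$ and $(4e)^{|\mu^t|}\le(8m/\gamma)^4$. Hence (N2) shows that $\|g_S-\tilde g_S\|_\infty\le Cm^7\eta$ and
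$$\|\tilde G_t-G_{\mu^t}\|_1\le Cm^7\eta/\pi_{\mu^t}.\tag{3.8}$$

In case (b), only finitely many indices can be drawn without an abort. So (3.1) holds once $\eta$ is small enough.

In case (a), modify step 4 by setting $\tilde G_t=0$ whenever $\pi_{\mu^t}^\sigma\le m^{-2\sigma-3}$. For these indices, Proposition 3.2(4) gives
$$\|G_{\mu^t}\|_1\le m^{\sigma+1}\pi_{\mu^t}^\sigma\le m^{-\sigma-2}\le W/m.$$
For the other indices, (3.8) gives (3.1) with $\eta=m^{-C}$. Since $d\le m^C$, Lemma 2.2 needs $O(\log m)$ digits.

The total failure probability is at most $\gamma/2+O(m\eta)+2/m\le\gamma$. On success the error is at most $CWm^{-1/2}\log^{3/2}m+Cm^7\eta$. Adding the error from freezing coordinates proves both bounds. ∎

*Remark 3.4.* Suppose that $\|f-\hat f\|_\infty\le\delta$. A near-best uniform $n$-term Chebyshev approximation of $\hat f$ is within $2\delta+O(n^{-\sigma})$ of $f$. Coefficients for the circuits of [1] can therefore be obtained with no further queries.

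### 3.4 Lower bounds

#### 3.4.1 Multilinear test functions

Split the first $kN$ coordinates into blocks $y^{(1)},\dots,y^{(k)}$ of length $N$, and put $n=N^k$. For a tensor $\boldsymbol c\in\mathbb R^n$, define
$$F_{\boldsymbol c}(\boldsymbol y)=\langle\boldsymbol c,\phi(\boldsymbol y)\rangle,\qquad\phi(\boldsymbol y)=y^{(1)}\otimes\dots\otimes y^{(k)},\qquad\Gamma(\boldsymbol c)=\sum_i\min\{1,c_i^2\}.$$
We have $|F_{\boldsymbol c}(z)|\le\|\boldsymbol c\|_\infty\prod_l\|z^{(l)}\|_1$. By (2.2) and the inequality of arithmetic and geometric means,
$$\vartheta F_{\boldsymbol c}\in\mathcal H(\boldsymbol b,\epsilon)\quad\text{if }\|\boldsymbol c\|_\infty\le1,\qquad\vartheta:=\Big(\frac{k\,b_{kN}}{\|\boldsymbol b\|_1+\epsilon}\Big)^k.\tag{3.9}$$
Moreover,
$$\|F_{\boldsymbol c}\|_{L^2_\varrho}\ge2^{-k/2}\,\Gamma(\boldsymbol c)^{1/2},\qquad\|F_{\boldsymbol c}\|_\infty\ge(3N)^{-(k-1)/2}\,\Gamma(\boldsymbol c).\tag{3.10}$$

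The first bound follows from orthogonality. The second follows from the mixed-norm argument of Littlewood and Bohnenblust–Hille [22], which we recall. Write $F_{\boldsymbol c}=\sum_{j\le N}y_j^{(1)}Q_j$, where the form $Q_j$ has the slice $\boldsymbol c_j\in\mathbb R^{N^{k-1}}$ as its coefficients. Let the other blocks consist of independent random signs. Choosing $y^{(1)}$ optimally shows that $\|F_{\boldsymbol c}\|_\infty\ge\sum_j\mathbb E|Q_j|$. Induction over the blocks gives $\mathbb EQ_j^4\le3^{k-1}\|\boldsymbol c_j\|_2^4$. By Hölder's inequality, $\mathbb E|Q_j|\ge3^{-(k-1)/2}\|\boldsymbol c_j\|_2$. Finally, $\|\boldsymbol c_j\|_2\ge\Gamma(\boldsymbol c_j)^{1/2}\ge N^{-(k-1)/2}\Gamma(\boldsymbol c_j)$.

#### 3.4.2 Quantum algorithms

Let $s=\lceil\log n\rceil$. Let $\rho$ be the law on $\mathbb R^n$ with independent coordinates, each of density proportional to
$$\Big(\frac{\sin(t/2s)}{t/2s}\Big)^{2s}.$$
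Its characteristic function $\hat\rho$ vanishes outside $[-1,1]^n$. The integral of $(\sin u/u)^{2s}$ over $|u|\le s^{-1/2}$ is at least $s^{-1/2}$, and the integral over $|u|>e$ is at most $2e^{1-2s}/s$. Hence
$$\rho\big(\|\boldsymbol c\|_\infty>6s\big)\le6/n.\tag{3.11}$$

**Proposition 3.5** (uncertainty principle). *There is an absolute constant $C_0$ with the following property. Let $k\ge2$ and $N^{k-1}\ge C_0k^2m$, and fix $\tau>0$. Draw $\boldsymbol c$ from $\rho$. If a quantum algorithm makes $m$ queries to $\tau F_{\boldsymbol c}$ and returns $\hat{\boldsymbol c}\in\mathbb R^n$, then*
$$\mathbb P\big(\Gamma(\hat{\boldsymbol c}-\boldsymbol c)\le n/20\big)\le e^{-3n/20}.$$

*Proof.* Let $\Xi\subset\mathbb R^n$ be the set of tensors of rank at most $2m$. We first show that
$$\mathbb E\,e^{\mathrm i\langle\omega,\hat{\boldsymbol c}-\boldsymbol c\rangle}=0\qquad\text{whenever }\operatorname{dist}_{\ell^\infty}(\omega,\Xi)>1.\tag{3.12}$$
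Every matrix entry of the query unitary is a bounded Borel function of a single value of $F_{\boldsymbol c}$. The probability of a given outcome is therefore a finite sum of terms $\Psi(\Lambda\boldsymbol c)$. Here $\Psi$ is bounded and Borel, and $\Lambda\boldsymbol c=(\langle\boldsymbol c,\phi(\boldsymbol y_t)\rangle)_{t\le2m}$ for some points $\boldsymbol y_t$.

Push the complex measure $e^{-\mathrm i\langle\omega,\boldsymbol c\rangle}\rho(d\boldsymbol c)$ forward under $\Lambda$. The Fourier transform of the image at $u\in\mathbb R^{2m}$ is
$$\hat\rho\Big(\sum_tu_t\phi(\boldsymbol y_t)-\omega\Big).$$
This vanishes for every $u$, because $\sum_tu_t\phi(\boldsymbol y_t)\in\Xi$. So the image measure is zero, and $\int\Psi(\Lambda\boldsymbol c)e^{-\mathrm i\langle\omega,\boldsymbol c\rangle}\,d\rho=0$. Since $\hat{\boldsymbol c}$ depends only on the outcome, summing over terms and outcomes gives (3.12).

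Now let $\omega$ be random and independent of everything else. Its coordinates are independent, equal to $0$ with probability $2/3$ and to each of $\pm3$ with probability $1/6$. For $x\in\mathbb R^n$,
$$\mathbb E_\omega\,e^{\mathrm i\langle\omega,x\rangle}=\prod_i\frac{2+\cos3x_i}3\ge\prod_i\max\Big\{\frac13,\,1-\frac32x_i^2\Big\}\ge e^{-3\Gamma(x)}.$$
Together with (3.12), this gives
$$\mathbb E\,e^{-3\Gamma(\hat{\boldsymbol c}-\boldsymbol c)}\le\mathbb P\big(\operatorname{dist}_{\ell^\infty}(\omega,\Xi)\le1\big).\tag{3.13}$$

If this distance is at most $1$, some $\xi\in\Xi$ has $\|\omega-\xi\|_\infty<3/2$. The $2n$ numbers $\xi_i\pm3/2$ are then nonzero, and their signs determine $\omega$. These numbers are polynomials of degree $k$ in the $M=2mkN$ parameters of a rank-$2m$ tensor. By Proposition 2.4, there are at most $(8ekn/M)^M$ such vectors $\omega$. Since $n/M\ge C_0k/2$, this count is at most $e^{n/10}$ when $C_0$ is large.

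Each value of $\omega$ has probability at most $(2/3)^n$. So the right side of (3.13) is at most $e^{-3n/10}$, and Markov's inequality completes the proof. ∎

**Theorem 3.6.** *Let $\boldsymbol b\in\ell^1$, $k\ge2$ and $N^{k-1}\ge C_0k^2m$. With $\vartheta$ as in (3.9) and an absolute constant $C$,*
$$\operatorname{err}_m^{\rm q}(\boldsymbol b;L^\infty)\ge\frac{\vartheta\,N^{(k+1)/2}}{C\,2^k\,k\log N},\qquad\operatorname{err}_m^{\rm q}(\boldsymbol b;L^2_\varrho)\ge\frac{\vartheta\,N^{k/2}}{C\,2^k\,k\log N}.$$

*Proof.* We may assume $\vartheta>0$. Suppose that an algorithm has error $\delta$ in $X$. Run it on $\tau F_{\boldsymbol c}$, where $\tau=\vartheta/(6s)$ and $\boldsymbol c\sim\rho$. For each outcome choose $\hat{\boldsymbol c}$ with $\|\hat f-\tau F_{\hat{\boldsymbol c}}\|_X\le\delta$ if one exists, and put $\hat{\boldsymbol c}=0$ otherwise.

By (3.9) and (3.11), $\tau\|F_{\hat{\boldsymbol c}-\boldsymbol c}\|_X\le2\delta$ with probability at least $\frac34(1-6/n)$. Since $n\ge C_0$, this exceeds $e^{-3n/20}$. So some realization also has $\Gamma(\hat{\boldsymbol c}-\boldsymbol c)>n/20$, by Proposition 3.5. Now apply (3.10). ∎

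#### 3.4.3 Classical algorithms

**Proposition 3.7.** *For $\boldsymbol b\in\ell^1$ and an absolute constant $C$,*
$$\operatorname{err}_m^{\rm c}(\boldsymbol b;L^\infty)\ge\frac{m\,b_{2m}}{C(\|\boldsymbol b\|_1+\epsilon)},\qquad\operatorname{err}_m^{\rm c}(\boldsymbol b;L^2_\varrho)\ge\frac{\sqrt m\,b_{2m}}{C(\|\boldsymbol b\|_1+\epsilon)}.$$

*Proof.* Take $k=1$ and $n=N=2m$. Then $\|F_{\boldsymbol c}\|_\infty=\|\boldsymbol c\|_1$ and $\|F_{\boldsymbol c}\|_{L^2_\varrho}\ge\|\boldsymbol c\|_1/\sqrt{2n}$. Let $\boldsymbol c$ be uniform on $[-1,1]^n$, and put $t=10^{-4}$. As in the previous proof, it suffices to show that any estimate $\hat{\boldsymbol c}$ from $m$ adaptive linear measurements satisfies $\mathbb P(\|\hat{\boldsymbol c}-\boldsymbol c\|_1\le tn)\le1/4$. We may fix the algorithm's random choices.

Suppose first that $\boldsymbol c$ is standard Gaussian. Given the measurements, $\hat{\boldsymbol c}$ is fixed and $\boldsymbol c$ is standard Gaussian on an affine subspace of dimension at least $m$. So for any $x$, conditionally,
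$$\mathbb P\big(\|\boldsymbol c-x\|_2\le t\sqrt n\big)\le e^{n/2}\,\mathbb E\,e^{-\|\boldsymbol c-x\|_2^2/(2t^2)}\le(et)^m.$$
Rounding toward zero in $t\mathbb Z^n$ covers an $\ell^1$ ball of radius $tn$ by at most $2^n\binom{2n}n\le64^m$ such Euclidean balls.

The uniform density is at most $(\pi e/2)^m$ times the Gaussian density. The probability in question is therefore at most $(32\pi e^2t)^m<1/4$. ∎

*Remark 3.8.* For point evaluations, the $L^\infty$ bound holds already for the diffusion problem of Section 1.2. Take $a_0\equiv1$, $\psi_j\equiv c_jb_{2m}$ for $j\le2m$, and $\psi_j=0$ otherwise. Then $F=F(0)/(1+b_{2m}\langle\boldsymbol c,\boldsymbol y\rangle)$, where we assume $F(0)\ne0$. A solver call is one linear measurement of $\boldsymbol c$. Two such maps are at uniform distance at least $|F(0)|\,b_{2m}\|\boldsymbol c-\boldsymbol c'\|_1/4$, so the same proof applies.

### 3.5 Optimal rates

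**Theorem 3.9.** *Let $0<p<1$, $\epsilon>0$ and $\sigma=1/p-1$. As $m\to\infty$,*
$$\operatorname{err}_m^{\rm q}(p;L^\infty)=m^{-\sigma-1/2}L(m)^{-\sqrt2\sigma+o(1)},\qquad\operatorname{err}_m^{\rm c}(p;L^\infty)=\Theta(m^{-\sigma}),$$
$$\operatorname{err}_m^{\rm q}(p;L^2_\varrho)=m^{-\sigma-1/2}L(m)^{-\Theta(1)},\qquad\operatorname{err}_m^{\rm c}(p;L^2_\varrho)=\Omega(m^{-\sigma-1/2}).$$

*Proof.* Theorem 3.3(a) gives the quantum upper bounds in both norms.

For the quantum lower bounds, choose
$$k=\Big\lceil\sqrt{2\log m/\log\log m}\,\Big\rceil,\qquad N=\big\lceil(C_0k^2m)^{1/(k-1)}\big\rceil.$$
Let $b_j=(kN)^{-1/p}$ for $j\le kN$, and $b_j=0$ otherwise. Then $\|\boldsymbol b\|_p=1$ and $\vartheta\ge(1+\epsilon)^{-k}k^{-\sigma k}N^{-k/p}$. Writing $L=L(m)$, we have
$$N=L^{1/\sqrt2+o(1)},\qquad k^k=L^{1/\sqrt2+o(1)},\qquad C^k=L^{o(1)},\qquad N^{k-1}=mL^{o(1)}.$$
Theorem 3.6 now gives
$$\operatorname{err}_m^{\rm q}(\boldsymbol b;L^\infty)\ge L^{o(1)}\,(N^{k-1})^{-\sigma-1/2}\,(Nk^k)^{-\sigma}=m^{-\sigma-1/2}L^{-\sqrt2\sigma+o(1)}.$$
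The bound in $L^2_\varrho$ is smaller by the factor $\sqrt N=L^{O(1)}$.

The classical lower bounds follow from Proposition 3.7, with $b_j=(2m)^{-1/p}$ for $j\le2m$ and $b_j=0$ otherwise.

The classical upper bound is the known interpolation rate. To see that it is uniform in $\boldsymbol b$, note that $Z_0=\sum_\mu a_\mu^p\le C$ by Lemma 2.1. Keep the terms of (N3) for $g$ with $a_\mu^p>2^{|\mu|}Z_0/m$. They require at most $m$ point values. Since $A\ge2^\sigma$, the remaining terms sum to at most $Z_0(Z_0/m)^\sigma$. ∎

**Corollary 3.10.** *(a) Let $b_j=j^{-s}$ with $s>1$. Then*
$$\operatorname{err}_m^{\rm q}(\boldsymbol b;L^\infty)=m^{-s+1/2+o(1)},\qquad\operatorname{err}_m^{\rm c}(\boldsymbol b;L^\infty)=\Omega(m^{-s+1}).$$

*(b) Let $b_j=1/(j\log^2(j+1))$. Then*
$$C^{-1}m^{-1/2}\log^{-5}m\le\operatorname{err}_m^{\rm q}(\boldsymbol b;L^\infty)\le Cm^{-1/2}\log^{3/2}m,\qquad\operatorname{err}_m^{\rm c}(\boldsymbol b;L^\infty)=\Omega(\log^{-2}m).$$

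*Proof.* The classical bounds follow from Proposition 3.7. The quantum upper bounds follow from Theorem 3.3, where in (a) we let $p$ decrease to $1/s$.

For the quantum lower bounds, apply Theorem 3.6 with fixed $k$ and the least admissible $N$. In (a) this gives $\Omega(m^{-s+1/2-(s-1)/(k-1)}/\log m)$, and $k$ is arbitrary. In (b) take $k=2$. ∎

## 4 Conclusions and Extensions

For $(\boldsymbol b,\epsilon)$-holomorphic maps, quantum queries raise the optimal uniform rate from $1/p-1$ to $1/p-1/2$, and they cannot exceed $1/p-1/2$ even in mean square. In the uniform norm we also identified the leading subpolynomial correction. It is attained on multilinear forms of degree about $\sqrt{2\log m/\log\log m}$.

Several questions remain open. Our bounds do not determine the exponent of $L(m)$ in $L^2_\varrho$. The algorithm uses a known majorant $\boldsymbol b$ and treats scalar outputs, so unknown anisotropy and Hilbert-valued solution maps need further work. Finally, each query acts on $d$ coordinate registers and needs a solver that can be run coherently to high accuracy. Whether the gain survives when the cost of spatial discretization is counted would require a multilevel analysis.
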